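\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\dx}{\mathrm{d}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\bias}{\mathrm{bias}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\bf Locally Optimal Honest Confidence Sets in Nonparametric IV Regression under a Source Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper constructs a uniform confidence set for the nonparametric instrumental variable regression under a source condition with an unknown operator. The set has no coverage error at any sample size. When the source exponent is above an explicit threshold, which never exceeds one, its expected length is within a factor $O(\sqrt{\log n})$ of the shortest length available to any honest procedure, at every point and at every interior distribution. The benchmark is a modulus of continuity that accounts for the dependence of the source set on the operator. For every source exponent, the worst-case diameter of the set matches a new minimax lower bound, logarithm included. The exponent of this rate exceeds that of \citet{babii} by at least $1/12$ for all parameter values covered there.
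\end{abstract}

\noindent\textbf{JEL classification:} C14, C36

\section{Introduction}
This paper determines how short an honest uniform confidence set can be in the nonparametric instrumental variable (NPIV) model
\begin{equation}\label{eq:model}
Y=\varphi(Z)+U,\qquad \E[U|W]=0,
\end{equation}
with regressors $Z\in[0,1]^p$ and instruments $W\in[0,1]^q$. The function $\varphi$ solves an equation $r=T\varphi$, where the kernel of the integral operator $T$ is the unknown density $f$ of $(Z,W)$. We use the class of models of \citet{babii}. The density has H\"older smoothness $s$, the function $\varphi$ has H\"older smoothness $t$, and the source condition $\varphi=(T^*T)^\beta T^*\psi$ holds with $\psi$ in a ball of $L_2$. The singular values of $T$ may decay arbitrarily fast, and its singular functions are not tied to any basis.

The main theorem of \citet{babii} gives bands around the Tikhonov estimator whose coverage error vanishes uniformly over this class. Those bands have constant width. The order of the width is set by the tuning parameters and is never below $n^{-1/4}$. One would prefer a band that is as narrow as the actual instrument permits, at each value of the regressor.

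We construct one band with three properties. First, it covers the whole function with probability at least $1-\gamma$ for every $n\ge2$. Second, if $\beta\geq d/(2s-d)$, where $d=p\vee q$, then it is \textit{locally optimal}. At every interior distribution $P$ and every point $z$, its expected length is within $O(\sqrt{\log n})$ of that of any honest interval, even an interval designed for this $P$ and this $z$. The condition on $\beta$ always holds when $\beta\ge1$. Third, for every $\beta>0$ its worst-case diameter is of order $(\log n/n)^\rho$, where
\begin{equation}\label{eq:rho}
\begin{gathered}
\rho=\rho_1(s)\wedge\rho_2,\qquad \rho_1(s)=\frac{2\beta+1}{2\beta+2}\cdot\frac{\tau}{2\tau+p},\qquad \rho_2=\frac{m}{2m+p},\\
\tau=t\vee\{s+\beta(2s+p)\},\qquad m=s\vee t,
\end{gathered}
\end{equation}
and no honest band has a smaller order. We assume $s\geq d$, which the conditions of \citet{babii} imply.

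A single singular direction illustrates the problem. If the singular value is $\lambda$, the source condition bounds the corresponding coefficient of $\varphi$ by a multiple of $\lambda^{2\beta+1}$, and the data locate it with error $n^{-1/2}/\lambda$. An unknown operator adds a third effect. The singular functions can be rotated by an angle of order $n^{-1/2}$ without detection, and $\varphi$ rotates with them, possibly into directions that the source condition for $T$ excludes. We prove that, above the threshold on $\beta$, these three effects and the smoothness of $\varphi$ determine the optimal length.

\paragraph{Contribution and related literature.}
The closest work is \citet{babii}, which builds on the estimator of \citet{darolles}. \citet{babiiflorens} remove completeness and obtain uniform risk bounds containing the same stochastic term. Section~\ref{sec:optimal} compares the rates.

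For sieve estimators, bands were developed by \citet{horowitzlee} and \citet{chenchristensen}. The latter also find the minimax sup-norm rate under a link condition. \citet{cck} construct bands that adapt to the smoothness of $\varphi$ and to the degree of ill-posedness. Their coverage is asymptotic and holds over a generic subclass of models, and their benchmark is the minimax rate of a mildly or severely ill-posed class. \citet{lob} give constant-width bootstrap bands for kernel IV regression under source, link, and instrument strength conditions. Minimax $L_2$ rates under link conditions are in \citet{chenreiss} and \citet{meunier}. \citet{graham} study when a bounded source condition makes continuous linear functionals locally regular. To our knowledge, neither the optimal length at a given distribution nor the minimax diameter over the source class was known.

Several of our tools are borrowed. The modulus of continuity and the convex trade-off between bias and standard error come from \citet{donoho}; see also \citet{low} and \citet{armstrong}. Measuring expected length at each individual distribution follows \citet{cailowxia}. In those papers the parameter set is known, whereas the source set moves with the operator. Our bias correction uses sample splitting and orthogonal moments, as in \citet{dml} and \citet{bennett}; we apply it to the source equation as well as to the moment equation. Perturbing source conditions through operator monotonicity is a standard device, see \citet{mathe}. The main new ingredients are a comparison of the true and estimated source sets that is more accurate than the estimate of the operator, and a rotation of the joint density that produces local alternatives at any interior distribution.

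Section~\ref{sec:honest} defines the benchmarks. Section~\ref{sec:npiv} constructs the band and states the results, and Section~\ref{sec:conclusion} concludes. All proofs are in the Appendix.

\paragraph{Notation.}
On a unit cube, $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ are the norm and inner product of Lebesgue $L_2$, and $\B$ is the closed unit ball. For operators, $\|\cdot\|$ is the operator norm, $|T|=(T^*T)^{1/2}$, and $\|T^*\|_{2,\infty}=\sup_{y\in\B}\|T^*y\|_\infty$. For $a>0$ and $j=\lceil a\rceil-1$, the norm $\|g\|_{C^a}$ is the smallest number that bounds all derivatives of $g$ of order at most $j$ and the $(a-j)$-H\"older constants of those of order $j$. Throughout,
\[
d=p\vee q,\qquad m=s\vee t,\qquad b=2\beta+1,\qquad \Hc=\{g:\|g\|_{C^m}\le1\}.
\]
We write $x\lesssim y$ if $x\le cy$ for a constant $c$ that depends only on $\gamma$ and the parameters of the class of models. For sets, $X\lesssim X'$ means $X\subset cX'$.

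\section{Honest uniform confidence sets}\label{sec:honest}
A band $C_n$ is a family of random intervals $C_n(z)$, $z\in[0,1]^p$, with lengths $|C_n(z)|$ and diameter $|C_n|_\infty=\sup_z|C_n(z)|$. We call it \textit{honest} over a class $\Qc$ at level $1-\gamma$ if
\begin{equation}\label{eq:honest}
\inf_{Q\in\Qc}{\Pr}_Q\big(\varphi_Q(z)\in C_n(z)\text{ for all }z\in[0,1]^p\big)\ge1-\gamma,
\end{equation}
where $\varphi_Q$ is the structural function under $Q$.

We use two benchmarks,
\[
D_n(\Qc)=\inf_{C_n}\sup_{Q\in\Qc}\E_Q|C_n|_\infty,\qquad \Lambda_n(P,z;\Qc)=\inf_{I_n}\E_P|I_n|.
\]
The first infimum is over bands satisfying \eqref{eq:honest}. The second is over random intervals with $\Pr_Q(\varphi_Q(z)\in I_n)\ge1-\gamma$ for all $Q\in\Qc$. The second benchmark is more demanding, because the competing interval may be tailored to $P$ and needs to cover at one point only. Our lower bounds also apply, for large $n$, to procedures with a uniformly vanishing coverage error, since these are honest at a slightly lower level.

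\section{Nonparametric IV}\label{sec:npiv}
\subsection{The model}
Let $(Y_i,Z_i,W_i)_{i=1}^n$, $n\geq2$, be an i.i.d. sample from \eqref{eq:model}. Then $r=T\varphi$, where
\[
r(w)=\E[Y|W=w]f_W(w),\qquad (Tx)(w)=\int x(z)f(z,w)\dx z.
\]
Fix $\beta,t,M,F>0$, $L,C>1$, and $s\ge d$.

\begin{assumption}\label{as:class}
The class $\Pc$ consists of the distributions satisfying \eqref{eq:model} for which (i) $\|f\|_{C^s}\le L$; (ii) $\|\varphi\|_{C^t}\le M$; (iii) $\varphi=(T^*T)^\beta T^*\psi$ with $\|\psi\|\le C$; (iv) $\E[U^4|W]\le F^4$ a.s.
\end{assumption}

We do not require completeness, bounded errors, or lower bounds on the density and the variance. Condition (iii) identifies $\varphi$, since it makes $\varphi$ orthogonal to the null space of $T$. The restriction $s\ge d$ is implied by Assumption 3.2(vi)(b) of \citet{babii}. That assumption requires $h_n^{s-q/2}=o(\alpha_n)$ and $\alpha_n=o(h_n^{p\vee(q/2)})$ for the bandwidth $h_n$ and the regularization parameter $\alpha_n$, and so forces $s>(p+q/2)\vee q$.

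Put
\[
\epsilon_n=\sqrt{\frac{\log n}{n}},\qquad \eta_n=\epsilon_n^{2s/(2s+d)},\qquad \zeta_n=\epsilon_n\vee\eta_n^{2b/(b+1)}.
\]
The sequence $\eta_n$ is the accuracy with which we estimate $T$. Comparing exponents gives
\begin{equation}\label{eq:threshold}
\zeta_n=\epsilon_n\quad\Longleftrightarrow\quad\beta\ge\frac{d}{2s-d}.
\end{equation}

For $h$ a power of $1/2$, partition the unit cube into cubes of side $h$. Let $V_h$ be the space of functions that are polynomials of degree less than $m$ on each cube, and let $\Pi_h$ be the orthogonal projection on $V_h$. We use the same symbols for functions of $z$ and of $w$. Take $h$ and $h'$ to be the largest powers of $1/2$ with $h^s\le\eta_n$ and $(h')^s\le\epsilon_n$, so that $V_h\subset V_{h'}$.

Let $\mathbb P_1$ be the average over the first $\lceil n/2\rceil$ observations and $\mathbb P_2$ the average over the others. Define two estimates of $(T,r)$ by
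\begin{align*}
\ip{\hat Tx}{y}&=\mathbb P_1[\Pi_hx(Z)\,\Pi_hy(W)], & \ip{\hat r}{y}&=\mathbb P_1[Y\,\Pi_hy(W)],\\
\ip{\tilde Tx}{y}&=\mathbb P_2[\Pi_{h'}x(Z)\,\Pi_hy(W)], & \ip{\tilde r}{y}&=\mathbb P_2[Y\,\Pi_hy(W)].
\end{align*}
The source condition can be written as $\varphi=T^*v$ with $v=(TT^*)^\beta\psi$. We obtain pilot estimates by Tikhonov regularization of $\psi$:
\begin{equation}\label{eq:pilot}
\begin{gathered}
\hat\psi=\arg\min_{y}\left\{\|\hat r-(\hat T\hat T^*)^{\beta+1}y\|^2+\eta_n^2\|y\|^2\right\},\\
\hat v=(\hat T\hat T^*)^\beta\hat\psi,\qquad\hat\varphi_0=\hat T^*\hat v.
\end{gathered}
\end{equation}
The second half of the sample then corrects the pilot with the residuals of the two equations $r=T\varphi$ and $\varphi=T^*v$:
\begin{equation}\label{eq:onestep}
\begin{gathered}
\tilde\varphi=\hat\varphi_0+\hat G(\tilde r-\tilde T\hat\varphi_0)+(I-\hat G\hat T)(\tilde T^*\hat v-\hat\varphi_0),\\
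\hat G=\big(\epsilon_n^2I+|\hat T|^{2b+2}\big)^{-1}|\hat T|^{2b}\hat T^*.
\end{gathered}
\end{equation}
All of these are operations on finite matrices.

\subsection{Ill-posedness and the modulus of continuity}
Let $S_T=(T^*T)^\beta T^*\B$ be the unit source set. By the polar decomposition, $S_T=|T|^b\B$. Define
\[
K_T(\epsilon,\zeta)=\{g_0+e:\ g_0\in S_T,\ \|Tg_0\|\le\epsilon,\ \|e\|\le\zeta\}
\]
and
\[
\omega_T(z;\epsilon,\zeta)=\sup\{g(z):g\in\Hc\cap K_T(\epsilon,\zeta)\},\qquad\omega_T(z;\epsilon)=\omega_T(z;\epsilon,\epsilon).
\]
The term $g_0$ is a change of $\varphi$ inside the source set that is hard to detect. The term $e$ is a movement of the source set itself. Rescaling $g$, and taking $g=e\equiv\epsilon$, give respectively
\begin{equation}\label{eq:scale}
\omega_T(z;a\epsilon)\le a\,\omega_T(z;\epsilon)\ \text{ for }a\ge1,\qquad \omega_T(z;\epsilon,\zeta)\ge\epsilon\ \text{ for }\epsilon\le\zeta\le1.
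\end{equation}

\begin{proposition}\label{prop:modulus}
Suppose that $\|f\|_{C^{s_1}}\le L_1$ for some $s_1\ge s$. Then for all $\epsilon\in(0,1]$ and $\zeta\in[0,1]$,
\[
\sup_z\omega_T(z;\epsilon,\zeta)\lesssim\epsilon^{2\rho_1(s_1)}+\zeta^{2\rho_2}.
\]
Here $\rho_1(s_1)$ is given by \eqref{eq:rho} with $s_1$ in place of $s$ in $\tau$, and the constant may also depend on $s_1$ and $L_1$.
\end{proposition}

The term $e$ can dominate. A bump of width proportional to $\epsilon^{2/(2m+p)}$ centered at $z$ shows that $\omega_T(z;\epsilon)\gtrsim\epsilon^{2\rho_2}$ for every $T$. The modulus $\omega_T(z;\epsilon,0)$, which treats the source set as known, is at most of order $\epsilon^{2\rho_1(s)}$. For large $\beta$ this is smaller by a power of $\epsilon$.

\subsection{Honest confidence sets}
We estimate $\varphi(z)$ by $\ip{\tilde\varphi}{k}$, choosing a separate kernel $k$ at each point. Its two sources of error are measured by
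\[
\bias_z(k)=\sup_{g\in\Hc}|g(z)-\ip gk|
\]
and by $\ip{\hat\Sigma k}{k}^{1/2}$, where
\[
\hat\Sigma=\zeta_n^2I+\epsilon_n^2|\hat T|^{2b}\big(\epsilon_n^2I+|\hat T|^{2b+2}\big)^{-1}.
\]
Partition $[0,1]^p$ into $n^p$ equal cubes, and let $\bar z$ be the center of the cube containing $z$. Put
\begin{equation}\label{eq:q}
\hat q_n(z)=\epsilon_n+\min_{k\in V_{h'}}\left\{\bias_{\bar z}(k)^2+\ip{\hat\Sigma k}{k}\right\}^{1/2}.
\end{equation}
The expression in braces is strongly convex, so the minimizer $\hat k_{\bar z}$ is unique and is a continuous function of $\hat T$. The confidence set is
\[
C_{n,1-\gamma}(z)=\big[\hat\varphi(z)-\kappa\hat q_n(z),\ \hat\varphi(z)+\kappa\hat q_n(z)\big],\qquad\hat\varphi(z)=\ip{\tilde\varphi}{\hat k_{\bar z}}.
\]

\begin{theorem}\label{thm:coverage}
For every $\gamma\in(0,1)$ there is a constant $\kappa_0$, depending only on $\gamma$ and the parameters of $\Pc$, such that for all $\kappa\ge\kappa_0$ and $n\ge2$,
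\[
\inf_{P\in\Pc}{\Pr}_P\big(\varphi(z)\in C_{n,1-\gamma}(z)\text{ for all }z\in[0,1]^p\big)\ge1-\gamma.
\]
\end{theorem}

The radii $L,M,C,F$ enter the construction only through $\kappa_0$. If they are unknown, one can let $\kappa=\kappa_n$ diverge as slowly as desired. The coverage error is then zero for all large $n$, uniformly over $\Pc$.

The next theorem bounds the length in terms of the true operator.

\begin{theorem}\label{thm:length}
For all $n\ge2$,
\[
\sup_{P\in\Pc}\E_P\left[\sup_{z\in[0,1]^p}\frac{|C_{n,1-\gamma}(z)|}{\omega_T(z;\epsilon_n,\zeta_n)}\right]\lesssim\kappa.
\]
If $\beta\ge d/(2s-d)$, the denominator equals $\omega_T(z;\epsilon_n)$.
\end{theorem}

The band therefore uses favorable features of the operator without assuming them. We give two examples, both with $\beta\ge d/(2s-d)$ and $\kappa=\kappa_0$. If the density happens to have smoothness $s_1>s$, Proposition~\ref{prop:modulus} gives the exponent $\rho_1(s_1)\wedge\rho_2$, while the band remains honest over all of $\Pc$.

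Suppose instead that a link condition $|\ip gk|\le c\|Tg\|\|k\|_{H^a}$ holds for all $g\in L_2$ and all smooth $k$, where $H^a$ is a Sobolev space. A smooth boundary-corrected kernel of sufficiently high order and bandwidth $\delta$ bounds $\omega_T(z;\epsilon)$ by a multiple of $\delta^m+\epsilon\delta^{-a-p/2}$. The expected diameter is then $O((\log n/n)^{m/(2m+2a+p)})$. This is the rate of \citet{chenchristensen}, obtained without knowing $a$.

\subsection{Optimality}\label{sec:optimal}
Our lower bounds hold even if the competitor is honest only over the smaller class of \citet{babii}.\footnote{We read the condition $f\in C^s$ there as a common bound on $\|f\|_{C^s}$, which is how it is used in the proofs. The further condition $\|T\|^{-1}\le C$ is automatic, since $\|T\|\ge\ip{T1}{1}=1$.} Fix $0<\underline f<1<\bar f$ and $0<\underline\sigma<F$.

\begin{assumption}\label{as:small}
The class $\Pc_0$ consists of those $P\in\Pc$ for which $T$ is one-to-one on continuous functions, $\underline f\le f\le\bar f$, $\|\varphi\|_\infty\vee\|T^*\|_{2,\infty}\le C$, and, almost surely, $|U|\le F$ and $\E[U^2|W]\ge\underline\sigma^2$.
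\end{assumption}

For $\varsigma>0$, let $\Pc_\varsigma$ consist of those $P\in\Pc_0$ for which the inequalities in Assumptions~\ref{as:class}(i)--(iii) and~\ref{as:small} hold with a margin $\varsigma$, and
\[
\|\varphi\|\ge\varsigma,\qquad\E[\Var(Y|Z,W)|W]\ge\varsigma\quad\text{a.s.}
\]
We call these distributions \textit{interior}. Membership places no quantitative restriction on the strength of the instrument.

\begin{theorem}\label{thm:local}
Let $\gamma<1/2$ and $\varsigma>0$. There is $c>0$ such that for all $n\ge2$, $P\in\Pc_\varsigma$, and $z\in[0,1]^p$,
\[
\Lambda_n(P,z;\Pc_0)\ge c\,\omega_T(z;n^{-1/2}).
\]
If $\beta\ge d/(2s-d)$ and $\kappa=\kappa_0$, there is $c'<\infty$ such that for all such $n$, $P$, and $z$,
\[
\Lambda_n(P,z;\Pc_0)\le\E_P|C_{n,1-\gamma}(z)|\le c'\sqrt{\log n}\;\Lambda_n(P,z;\Pc_0).
\]
\end{theorem}

The lower bound depends on $P$ only through $T$. Thus an honest band can benefit from a favorable operator, but extra regularity of $\varphi$ cannot take it below this bound. For the worst-case diameter, there is no logarithmic gap and no restriction on $\beta$.

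\begin{theorem}\label{thm:minimax}
Let $\gamma\in(0,1)$, $\beta>0$, and $\kappa=\kappa_0$. With $\rho$ as in \eqref{eq:rho}, for all large $n$,
\[
\left(\frac{\log n}{n}\right)^\rho\lesssim D_n(\Pc_0)\le D_n(\Pc)\le\sup_{P\in\Pc}\E_P|C_{n,1-\gamma}|_\infty\lesssim\left(\frac{\log n}{n}\right)^\rho.
\]
\end{theorem}

To compare with Theorems 3.1 and 3.2 of \citet{babii}, put $\bar\beta=\beta\wedge1$. The better of the two diameter bounds there is $1/(\alpha_n\sqrt{nh_n^q})$, and the bound on the coverage error vanishes only if $\alpha_n^{1+\bar\beta}\sqrt{nh_n^q}\to0$. The diameter bound is therefore of larger order than $n^{-\bar\beta/(2\bar\beta+2)}$ for every admissible tuning. Since $s\ge p$,
\[
\rho\ge\frac{\bar\beta+1/3}{2\bar\beta+2}\ge\frac{\bar\beta}{2\bar\beta+2}+\frac1{12}.
\]
For $p=q=\beta=1$, $s=2$, and $t=6$, the tuning illustrated in that paper gives $n^{-3/20}$. The optimal diameter is of order $(\log n/n)^{7/20}$.

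Some lower bound on $\beta$ is needed in the last statement of Theorem~\ref{thm:length}, whatever honest band is used.

\begin{proposition}\label{prop:failure}
Let $\gamma<1/2$ and $2sb/(4s+q)<\rho_2$, which holds if $\beta<q/(8s)$ and $t$ is large enough. Then there are $P\in\Pc$ and $a>0$ such that $\Lambda_n(P,0;\Pc)\ge n^a\omega_T(0;\epsilon_n)$ for all large $n$.
\end{proposition}

When $q\ge p$, the threshold $d/(2s-d)$ is thus within a factor of eight of the best threshold that does not depend on $t$.

\section{Conclusions}\label{sec:conclusion}
Under a source condition, the length of honest confidence sets in the NPIV model is governed by a modulus of continuity that allows the source set to move. A bias-corrected Tikhonov estimator, smoothed with a kernel chosen at each point, attains this modulus up to $\sqrt{\log n}$ when $\beta\ge d/(2s-d)$. It attains the minimax order of the diameter for every $\beta>0$.

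The construction uses the exponents $\beta$, $s$, and $t$. The constant $\kappa_0$ produced by the proof is conservative, and we have not studied its calibration. We also leave open the exact local benchmark for small $\beta$ and the minimax diameter for $s<d$.

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{A.\arabic{section}}
\renewcommand{\theequation}{A.\arabic{equation}}
\begin{center}{\LARGE\textbf{APPENDIX}}\end{center}

We drop the subscript $n$ from $\epsilon_n,\eta_n,\zeta_n$ and write $\Delta=\hat T-T$.

\section{Concentration and approximation}
We use Bernstein's inequality in the following form. It follows from \citet[Theorem 1.6]{tropp} by centering, and it includes the scalar case.

\begin{proposition}\label{prop:bernstein}
Let $X_1,\dots,X_N$ be i.i.d. $d_1\times d_2$ matrices with $\|X_1\|\le H$ and $\|\E X_1X_1^*\|\vee\|\E X_1^*X_1\|\le\sigma^2$. For $x>0$, with probability at least $1-(d_1+d_2)e^{-x}$,
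\[
\Big\|\frac1N\sum_{i=1}^NX_i-\E X_1\Big\|\le\sigma\sqrt{\frac{2x}{N}}+\frac{4Hx}{3N}.
\]
\end{proposition}

On $[0,1]^j$, equivalence of norms for polynomials, scaling, and Taylor's theorem give, for any mesh $\bar h$ and $0<a\le m$,
\begin{equation}\label{eq:proj}
\|\Pi_{\bar h}g\|_\infty\lesssim\|g\|_\infty\wedge\bar h^{-j/2}\|g\|,\qquad\|g-\Pi_{\bar h}g\|_\infty\lesssim\bar h^a\|g\|_{C^a}.
\end{equation}
Differentiation under the integral sign gives
\begin{equation}\label{eq:smooth}
\|Tx\|_{C^s}\le L\|x\|,\qquad\|T^*y\|_{C^s}\le L\|y\|.
\end{equation}
Hence $\|T\|\lesssim1$, $\|\varphi\|_{C^m}\lesssim1$, and $\|(I-\Pi_h)T\|+\|T(I-\Pi_h)\|\lesssim\eta$. Also $f\le L$ and $\E[Y^4|W]\lesssim1$. Finally, $s\ge d$ implies
\begin{equation}\label{eq:tuning}
\eta^{3/2}\le\epsilon\le\eta<1,\qquad h^{-d/2}\lesssim\eta/\epsilon\le\epsilon^{-1/3},\qquad(h')^{-p/2}\lesssim\epsilon^{-1/2}.
\end{equation}

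\begin{lemma}\label{lem:first}
For every $P\in\Pc$, with probability at least $1-\gamma/(4n)$,
\[
\mathrm{(C1)}\quad\|\Delta\|\lesssim\eta,\qquad\qquad\mathrm{(C2)}\quad\|T^*\Delta T^*\|\lesssim\epsilon.
\]
With probability at least $1-\gamma/4$,
\[
\mathrm{(C3)}\quad\|\hat r-r\|\lesssim\eta.
\]
\end{lemma}
\begin{proof}
Define $\delta_z\in V_h$ by $\ip{\delta_z}{x}=\Pi_hx(z)$, and define $\delta_w$ likewise. By \eqref{eq:proj}, their squared norms are $\lesssim h^{-d}$. The operator $\hat T$ is the average of $X_i=\ip{\delta_{Z_i}}{\cdot}\delta_{W_i}$. These act between spaces of dimension $\lesssim h^{-d}$, have mean $\Pi_hT\Pi_h$, and satisfy $\|X_i\|\lesssim h^{-d}$. Moreover,
\[
\ip{\E X_i^*X_ix}{x}=\E\big[\|\delta_W\|^2\,\Pi_hx(Z)^2\big]\lesssim h^{-d}\|x\|^2,
\]
and the same bound holds for $\E X_iX_i^*$. Proposition~\ref{prop:bernstein}, with $x$ a large multiple of $\log n$, gives
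\[
\|\hat T-\Pi_hT\Pi_h\|\lesssim\epsilon h^{-d/2}+\epsilon^2h^{-d}\lesssim\eta
\]
with probability at least $1-\gamma/(8n)$.

By \eqref{eq:proj} and \eqref{eq:smooth}, $|\ip{T\delta_z}{y}|=|\Pi_hT^*y(z)|\lesssim\|y\|$. So $\|T\delta_z\|\lesssim1$, and likewise $\|T^*\delta_w\|\lesssim1$. The operators $T^*X_iT^*$ therefore have bounded norm, and they act between the fixed spaces $TV_h$ and $T^*V_h$. A second application of Proposition~\ref{prop:bernstein} gives $\|T^*(\hat T-\Pi_hT\Pi_h)T^*\|\lesssim\epsilon$ with the same probability.

The bias $T-\Pi_hT\Pi_h=(I-\Pi_h)T+\Pi_hT(I-\Pi_h)$ has norm $\lesssim\eta$. Since $I-\Pi_h$ is a projection,
\[
\|T^*(T-\Pi_hT\Pi_h)T^*\|\le\|T\|\big(\|(I-\Pi_h)T\|^2+\|T(I-\Pi_h)\|^2\big)\lesssim\eta^2\le\epsilon.
\]
This proves (C1) and (C2). For (C3), use $\|r-\Pi_hr\|\lesssim\eta$, the bound $\E\|\hat r-\Pi_hr\|^2\lesssim h^{-d}/n\lesssim\eta^2$, and Markov's inequality.
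\end{proof}

\begin{lemma}\label{lem:second}
Let $(x_j,y_j)\in V_{h'}\times V_h$, $j\le2n^p$, depend only on the first half of the sample. For every $P\in\Pc$, with probability at least $1-\gamma/2$, simultaneously for all $j$,
\[
|\ip{(\tilde T-T)x_j}{y_j}|\lesssim\epsilon\|x_j\|\|y_j\|,\qquad|\ip{\tilde r-r}{y_j}|\lesssim\epsilon\|y_j\|.
\]
\end{lemma}
\begin{proof}
Condition on the first half. By homogeneity, assume $\|x_j\|=\|y_j\|=1$. The variable $x_j(Z)y_j(W)$ has mean $\ip{Tx_j}{y_j}$ and second moment at most $L$. Its absolute value is $\lesssim\epsilon^{-5/6}$ by \eqref{eq:proj} and \eqref{eq:tuning}. Proposition~\ref{prop:bernstein} and a union bound give errors $\lesssim\epsilon+\epsilon^{7/6}$ with probability at least $1-\gamma/6$.

Put $Y'=Y\mathbf 1\{|Y|\le cn^{1/4}\}$. For a large constant $c$, all $Y_i'$ equal $Y_i$ with probability at least $1-\gamma/6$. Also $|\E[(Y-Y')y_j(W)]|\lesssim n^{-3/4}\lesssim\epsilon$. The variable $Y'y_j(W)$ has bounded second moment and absolute value $\lesssim n^{1/4}\epsilon^{-1/3}\lesssim\epsilon^{-1}$. Another application of Proposition~\ref{prop:bernstein} and a union bound, with failure probability $\gamma/6$, completes the proof.
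\end{proof}

\section{General ill-posed inverse problems}
The results of this section are deterministic. They use only the source condition, $\|T\|\lesssim1$, $\eta^{3/2}\le\epsilon\le\eta<1$, and (C1)--(C3). They rely on Lemma~\ref{lem:perturb}, which is proved in the last section.

\begin{theorem}\label{thm:expansion}
Suppose that (C1)--(C3) hold. Then $\|\hat v\|+\|\hat\varphi_0\|\lesssim1$. For $k\in L_2$, put $\pi=\hat G^*k$, $\ell=k-\hat T^*\pi$, and
\[
\nu(k)=\ip{(\tilde T-T)\ell}{\hat v}+\ip{\tilde r-r}{\pi}-\ip{(\tilde T-T)\hat\varphi_0}{\pi}.
\]
Then
\[
|\ip{\tilde\varphi-\varphi}{k}-\nu(k)|+\epsilon\|\pi\|+\epsilon\|\ell\|\lesssim\ip{\hat\Sigma k}{k}^{1/2}.
\]
\end{theorem}
\begin{proof}
We first study the pilot. Since $r=|T^*|^{b+1}\psi$, Lemma~\ref{lem:perturb}(i) and (C3) provide $\psi_1$ with $\|\psi_1\|\lesssim1$ and $\|\hat r-|\hat T^*|^{b+1}\psi_1\|\lesssim\eta$. Comparing $\hat\psi$ with $\psi_1$ in \eqref{eq:pilot} gives
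\[
\|\hat\psi\|\lesssim1,\qquad\|\hat r-\hat T\hat T^*\hat v\|\lesssim\eta.
\]
Thus $\hat v$ and $\hat\varphi_0$ have bounded norms. Since $r=TT^*v$, we also obtain $\|\hat T\hat T^*(\hat v-v)\|\lesssim\eta$.

By Lemma~\ref{lem:perturb}(i), $\hat v-v=|\hat T^*|^{b-1}\psi_2+e$ with $\|\psi_2\|\lesssim1$ and $\|e\|\lesssim\eta^{(b-1)\wedge1}$. Split the spectrum of $|\hat T^*|$ at $x=\eta^{1/(b+1)}$. Use the bound on $\hat T\hat T^*(\hat v-v)$ above $x$ and this representation below $x$. The result is
\[
\|\hat v-v\|\lesssim\eta x^{-2}+x^{b-1}+\eta^{(b-1)\wedge1}\lesssim\eta^{(b-1)/(b+1)}.
\]
Next, $\|\hat T^*(\hat v-v)\|^2\le\|\hat T\hat T^*(\hat v-v)\|\|\hat v-v\|\lesssim\eta$. As $\hat\varphi_0-\varphi=\hat T^*(\hat v-v)+\Delta^*v$, this gives $\|\hat\varphi_0-\varphi\|\lesssim\eta^{1/2}$. Therefore
\begin{equation}\label{eq:products}
\|\Delta^*(\hat v-v)\|\lesssim\eta^{2b/(b+1)}\le\zeta,\qquad\|\Delta(\hat\varphi_0-\varphi)\|\lesssim\eta^{3/2}\le\epsilon.
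\end{equation}

Now take the inner product of \eqref{eq:onestep} with $k=\ell+\hat T^*\pi$ and use $r=T\varphi$:
\begin{align*}
\ip{\tilde\varphi-\varphi}{k}&=\ip{\tilde T^*\hat v-\varphi}{\ell}+\ip{\tilde r-\tilde T\hat\varphi_0+\hat T(\hat\varphi_0-\varphi)}{\pi}\\
&=\nu(k)+\ip{T^*(\hat v-v)}{\ell}+\ip{\Delta(\hat\varphi_0-\varphi)}{\pi}.
\end{align*}
Write $T^*(\hat v-v)=\hat T^*\hat v-\hat T^*v-\Delta^*(\hat v-v)$. Each of these three terms lies in a bounded multiple of $|\hat T|^b\B+\zeta\B$. This follows from $\|\hat\psi\|\lesssim1$, Lemma~\ref{lem:perturb}(ii), and \eqref{eq:products}, respectively. Hence
\[
|\ip{\tilde\varphi-\varphi}{k}-\nu(k)|\lesssim\big\||\hat T|^b\ell\big\|+\zeta\|\ell\|+\epsilon\|\pi\|.
\]
With $k'=(\epsilon^2I+|\hat T|^{2b+2})^{-1}k$, we have $\ell=\epsilon^2k'$ and $\|\pi\|=\||\hat T|^{2b+1}k'\|$. It follows that $\|\ell\|\le\|k\|$ and
\[
\big\||\hat T|^b\ell\big\|^2+\epsilon^2\|\pi\|^2+\zeta^2\|k\|^2=\ip{\hat\Sigma k}{k}.
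\]
Since $\epsilon\le\zeta$, the claim follows.
\end{proof}

\begin{theorem}\label{thm:compare}
Suppose that (C1) and (C2) hold, and put $\sigma_T(k)=\sup\{\ip gk:g\in K_T(\epsilon,\zeta)\}$. Then $K_{\hat T}(\epsilon,\zeta)\lesssim K_T(\epsilon,\zeta)$, and $\ip{\hat\Sigma k}{k}^{1/2}\lesssim\sigma_T(k)$ for all $k\in L_2$.
\end{theorem}
\begin{proof}
Since $K_T(\epsilon,\zeta)$ is convex and contains $\zeta\B$, it suffices to consider $g\in S_{\hat T}$ with $\|\hat Tg\|\le\epsilon$. Write $g=\hat T^*u$ with $u=|\hat T^*|^{b-1}y$ and $y\in\B$. Put $\lambda=\epsilon^{1/(b+1)}$. Then $\||\hat T^*|^{b+1}y\|\le\lambda^{b+1}$, and H\"older's inequality for the spectral measure gives
\begin{equation}\label{eq:moment}
\|u\|\le\lambda^{b-1},\qquad\|g\|\le\lambda^b.
\end{equation}
As $\epsilon\le\eta$, we have $\|\Delta^*u\|\lesssim\eta\lambda^{b-1}\le\zeta$. Lemma~\ref{lem:perturb}(ii), applied to $g=T^*u+\Delta^*u$, shows that
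\[
g=|T|^bx+e,\qquad\|x\|\lesssim1,\quad\|e\|\lesssim\zeta.
\]
Also $\|Tg\|\lesssim\epsilon+\eta\lambda^b\le\epsilon+\eta^{3/2}\lesssim\epsilon$.

Let $J$ be the spectral projection of $|T|$ on $(\lambda,\infty)$, and put $g_0=Jg+(I-J)|T|^bx$. Since $\||T|^{-b}Jg\|\le\lambda^{-b-1}\|Tg\|\lesssim1$, the function $g_0$ lies in a bounded multiple of $S_T$. Further,
\[
\|Tg_0\|\le\|Tg\|+\lambda^{b+1}\|x\|\lesssim\epsilon,\qquad\|g-g_0\|=\|(I-J)e\|\lesssim\zeta.
\]
This proves the inclusion.

Let $D=\epsilon|\hat T|^b(\epsilon^2I+|\hat T|^{2b+2})^{-1/2}$. Every $g\in D\B$ satisfies $g\in S_{\hat T}$ and $\|\hat Tg\|\le\epsilon$. Hence
\[
\ip{\hat\Sigma k}{k}^{1/2}\le\|Dk\|+\zeta\|k\|\le\sigma_{\hat T}(k)\lesssim\sigma_T(k).\qedhere
\]
\end{proof}

\section{NPIV model}
\subsection{Coverage and length}
Since $m\ge1$, every $g\in\Hc$ satisfies $|g(z)-g(\bar z)|\le p/n\lesssim\epsilon$.

\begin{proof}[Proof of Theorem~\ref{thm:coverage}]
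The $n^p$ kernels $k=\hat k_{\bar z}$ depend only on the first half of the sample. For each of them, the pairs $(\ell,\hat v)$ and $(\hat\varphi_0,\pi)$ of Theorem~\ref{thm:expansion} belong to $V_{h'}\times V_h$. Apply Lemma~\ref{lem:second} to these $2n^p$ pairs. With probability at least $1-\gamma$, its conclusions hold together with (C1)--(C3).

On this event $|\nu(k)|\lesssim\epsilon\|\ell\|+\epsilon\|\pi\|$ for each kernel. Theorem~\ref{thm:expansion} then gives $|\ip{\tilde\varphi-\varphi}{k}|\lesssim\ip{\hat\Sigma k}{k}^{1/2}$. For every $z$,
\[
|\hat\varphi(z)-\varphi(z)|\le|\ip{\tilde\varphi-\varphi}{\hat k_{\bar z}}|+\|\varphi\|_{C^m}\big(\bias_{\bar z}(\hat k_{\bar z})+p/n\big)\lesssim\hat q_n(z).
\]
Take $\kappa_0$ to be the constant in the last inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:length}]
Suppose first that (C1) and (C2) hold. By Lemma~\ref{lem:dual}, there is $k\in L_2$ with
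\[
\bias_{\bar z}(k)+\sigma_T(k)\le2\omega_T(\bar z;\epsilon,\zeta).
\]
We use $k_1=\Pi_{h'}k$ in \eqref{eq:q}. The projection $\Pi_{h'}$ commutes with $\hat\Sigma$, because $\hat T=\hat T\Pi_{h'}$. Theorem~\ref{thm:compare} therefore gives $\ip{\hat\Sigma k_1}{k_1}\le\ip{\hat\Sigma k}{k}\lesssim\sigma_T(k)^2$. By \eqref{eq:proj},
\[
\bias_{\bar z}(k_1)-\bias_{\bar z}(k)\le\sup_{g\in\Hc}\|g-\Pi_{h'}g\|\,\|k\|\lesssim\epsilon\|k\|\le\sigma_T(k).
\]
Using \eqref{eq:scale}, we conclude that for all $z$,
\[
\hat q_n(z)\lesssim\epsilon+\omega_T(\bar z;\epsilon,\zeta)\lesssim\omega_T(z;\epsilon,\zeta).
\]
On the complementary event, the choice $k=0$ gives $\hat q_n(z)\le2$. This event has probability at most $1/n$. By \eqref{eq:scale}, its contribution to the expectation is at most $4\kappa/(n\epsilon)\lesssim\kappa$.
\end{proof}

\subsection{Lower bounds}
The next lemma turns every function admissible in the modulus into a local alternative.

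\begin{lemma}\label{lem:alternative}
For each $\varsigma>0$ there are $\theta_0,c_0>0$ with the following property. If $P\in\Pc_\varsigma$, $\delta\in(0,1]$, $g\in\Hc\cap K_T(\delta,\delta)$, and $0<\theta\le\theta_0$, then there is $Q\in\Pc_0$ such that
\[
\varphi_Q=\varphi+\theta g,\qquad\E_P(\dx Q/\dx P-1)^2\le c_0\theta^2\delta^2.
\]
\end{lemma}
\begin{proof}
In this proof, constants may also depend on $\varsigma$, and $\theta_0$ is sufficiently small. Write $g=g_0+e$, where $g_0=(T^*T)^\beta T^*\psi_0$, $\psi_0\in\B$, and $\|Tg_0\|\vee\|e\|\le\delta$. By \eqref{eq:smooth}, $\|g_0\|_{C^s}\lesssim1$. Since $g\in\Hc$, also $\|e\|_{C^s}\lesssim1$.

\textit{Step 1: a rotation.} Put $x=\varphi+\theta g_0$ and $\varphi'=\varphi+\theta g=x+\theta e$. Their $L_2$ norms are at least $\varsigma/2$ and differ by at most $\theta\delta$. Define
\[
u=\frac{x}{\|x\|},\qquad u'=\frac{\varphi'}{\|\varphi'\|},\qquad\bar u=\frac{u+u'}{\|u+u'\|}.
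\]
Both $u'-u$ and $\bar u-u$ are linear combinations of $e$ and $x$, with coefficients $O(\theta)$ and $O(\theta\delta)$ respectively. Hence
\[
\|u\|_{C^s}\lesssim1,\qquad\|\bar u-u\|_{C^s}\lesssim\theta,\qquad\|\bar u-u\|\lesssim\theta\delta.
\]
Let $H_u=I-2\ip{u}{\cdot}u$, and put $R=H_{\bar u}H_u$. This operator is orthogonal, $Ru=u'$, and
\[
(R-I)y=\ip{a_1}{y}(\bar u-u)+\ip{a_2}{y}u,
\]
where $a_1=-2H_u\bar u$ and $a_2=-2H_u(\bar u-u)$. Note that $\|a_1\|=2$ and $\|a_2\|\lesssim\theta\delta$.

\textit{Step 2: the new density.} Apply $R$ to the first argument of $f$:
\[
f_1(z,w)=f(z,w)+(\bar u-u)(z)\,(Ta_1)(w)+u(z)\,(Ta_2)(w).
\]
Let $\iota=\iint f_1=1+O(\theta\delta)$ and $f'=f_1/\iota$. By Step 1 and \eqref{eq:smooth},
\begin{equation}\label{eq:fprime}
\|f'-f\|_{C^s}\lesssim\theta,\qquad\|f'-f\|\lesssim\theta\delta.
\end{equation}
Thus $f'$ is a density with $f'\ge f/2$. Its operator is $T'=TR^*/\iota$. It is one-to-one on continuous functions, since $R^*$ preserves continuity. We have $(T'^*T')^\beta T'^*=\iota^{-b}R(T^*T)^\beta T^*$, and so
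\[
\varphi'=(T'^*T')^\beta T'^*\psi',\qquad\psi'=\iota^b\frac{\|\varphi'\|}{\|x\|}(\psi+\theta\psi_0).
\]
Here $\|\psi'\|\le\|\psi\|+O(\theta)$. The margin $\varsigma$ ensures that $f'$, $T'$, $\varphi'$, and $\psi'$ satisfy all their bounds in Assumptions~\ref{as:class} and~\ref{as:small}.

\textit{Step 3: the outcome.} Let $\mu(z,w)$ and $\sigma^2(z,w)$ be the conditional mean and variance of $U$ given $(Z,W)$ under $P$. Then $\int f\mu\,\dx z=0$ and $\int f'\sigma^2\dx z\ge\underline f\varsigma/2$ for almost every $w$. Define
\[
\vartheta(w)=\frac{\theta(T'g)(w)-\int(f'-f)\mu\,\dx z}{\int f'\sigma^2\dx z}
\]
and
\[
\frac{\dx Q}{\dx P}=\frac{f'(Z,W)}{f(Z,W)}\big\{1+\vartheta(W)(U-\mu(Z,W))\big\}.
\]
We have $\|T'g\|\le\|Tg_0\|+\|Te\|+\|f'-f\|\|g\|\lesssim\delta$. Together with \eqref{eq:fprime}, this gives $\|\vartheta\|\lesssim\theta\delta$ and $\|\vartheta\|_\infty\lesssim\theta$. Therefore $\dx Q/\dx P=1+O(\theta)$ uniformly, and
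\[
\E_P(\dx Q/\dx P-1)^2\lesssim\|f'-f\|^2+\|\vartheta\|^2\lesssim\theta^2\delta^2.
\]

The factor in braces has conditional mean one given $(Z,W)$. So $Q$ is a probability distribution under which $(Z,W)$ has density $f'$. The new error $U'=Y-\varphi'(Z)=U-\theta g(Z)$ satisfies
\[
\E_Q[U'|W=w]f'_W(w)=\int f'\,(\mu+\vartheta\sigma^2-\theta g)\,\dx z=0.
\]
Finally, $|U'|\le F-\varsigma+\theta$ and $\E_Q[U'^2|W]=\E_P[U^2|W]+O(\theta)$. Hence $Q\in\Pc_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Apply Lemma~\ref{lem:alternative} with $\delta=n^{-1/2}$ and any $g\in\Hc\cap K_T(\delta,\delta)$. The total variation distance between $P^n$ and $Q^n$ is at most $\frac12(e^{c_0\theta^2}-1)^{1/2}$. Fix $\theta\le\theta_0$ so that this is at most $1/2-\gamma$.

An interval $I_n$ that is honest over $\Pc_0$ then contains both $\varphi(z)$ and $\varphi(z)+\theta g(z)$ with $P$-probability at least $1-2\gamma-(1/2-\gamma)$. Hence $\E_P|I_n|\ge(1/2-\gamma)\theta g(z)$. Taking the supremum over $g$ proves the first claim.

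The second claim follows from Theorems~\ref{thm:coverage} and~\ref{thm:length}, because \eqref{eq:scale} gives $\omega_T(z;\epsilon_n)\le\sqrt{\log n}\,\omega_T(z;n^{-1/2})$ for $n\ge3$, while $\epsilon_2\le2^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
\textit{Upper bound.} By Theorem~\ref{thm:length} and Proposition~\ref{prop:modulus}, it suffices to show that $\zeta^{2\rho_2}\le\epsilon^{2\rho}$. This is clear if $\zeta=\epsilon$. Otherwise \eqref{eq:threshold} gives $\beta<1$, and \eqref{eq:tuning} gives $\zeta\le\epsilon^{\frac43\frac b{b+1}}$. In this case $2\tau+p\le3(2m+p)$. With $x=p/(2m+p)\le1/3$,
\[
\frac43\cdot2\rho_2=\frac43(1-x)\ge1-\frac x3\ge\frac{2\tau}{2\tau+p}.
\]
Hence $\zeta^{2\rho_2}\le\epsilon^{2\rho_1(s)}$.

\textit{A family of interior distributions.} Fix a $C^\infty$ function $\Phi$ with compact support in $(0,1)^p$, integral zero, and $\|\Phi\|=1$. For an integer $N$, put
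\[
\phi_j(z)=N^{p/2}\Phi(Nz_1-j+1,Nz_2,\dots,Nz_p),\qquad j=1,\dots,N.
\]
Apply Gram--Schmidt to the monomials to extend $1,\phi_1,\dots,\phi_N$ to an orthonormal basis $\{1,\phi_j:j\ge1\}$ of smooth functions. Let $\xi_j(w)=\sqrt2\cos(2\pi jw_1)$ and
\[
f(z,w)=1+\sum_{j\ge1}\lambda_j\phi_j(z)\xi_j(w).
\]
Take $\lambda_j=\lambda>0$ for $j\le N$. Take the remaining $\lambda_j$ positive and so small that the $C^s$ norms of their terms sum to at most $\lambda$. Then $T1=1$, $T^*1=1$, and $T\phi_j=\lambda_j\xi_j$, so $T$ is one-to-one.

The first $N$ terms have disjoint supports, and their derivatives of order $i$ are $O(\lambda N^{i+p/2})$. Thus $\|f-1\|_{C^s}\lesssim\lambda N^{s+p/2}$. Let $\varphi\equiv\varphi_*=(M\wedge1)/2$. Let $U$ be independent of $(Z,W)$ and uniform on $\{-F_0,F_0\}$, where $F_0=(\underline\sigma+F)/2$. Whenever $\lambda N^{s+p/2}$ is below a small constant, this defines $P\in\Pc_\varsigma$, with $\varsigma$ depending only on the class.

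\textit{Two sets of directions.} Let $c_1$ be a small constant. First take
\[
N=\Big\lceil\epsilon^{-\frac b{b+1}\frac2{2\tau+p}}\Big\rceil,\qquad\lambda=c_1\epsilon^{1/(b+1)},\qquad g_j=\lambda^b\phi_j\quad(j\le N).
\]
Since $2\tau+p\ge b(2s+p)$, we have $\lambda N^{s+p/2}\lesssim c_1$. Since $\tau\ge m$, we have $\|g_j\|_{C^m}\lesssim\lambda^bN^{m+p/2}\lesssim c_1^b$. Also $g_j\in S_T$, $\|Tg_j\|\le\epsilon$, and $\|g_j\|_\infty\asymp\epsilon^{2\rho_1(s)}$.

For the second set take
\[
N=\lceil\epsilon^{-2/(2m+p)}\rceil,\qquad\lambda=c_1N^{-s-p/2},\qquad g_j=c_1\epsilon\phi_j\quad(j\le N).
\]
Then $\|g_j\|_{C^m}\lesssim c_1$, $\|g_j\|\le\epsilon$, and $\|g_j\|_\infty\asymp\epsilon^{2\rho_2}$.

\textit{Conclusion.} In both cases the $g_j$ belong to $\Hc\cap K_T(\epsilon,\epsilon)$ and have disjoint supports, and $N$ grows at least as a positive power of $n$. Lemma~\ref{lem:alternative} gives $Q_j\in\Pc_0$ with structural functions $\varphi+\theta g_j$. For a small fixed $\theta$ and large $n$,
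\[
\E_P(\dx Q_j^n/\dx P^n)^2\le n^{c_0\theta^2}\le N^{1/2}.
\]
Let $C_n$ be honest over $\Pc_0$. The events
\[
\Omega_j=\{C_n\text{ covers }\varphi+\theta g_j,\ |C_n|_\infty<\theta\|g_1\|_\infty\}
\]
are disjoint, so $\Pr_P(\Omega_j)\le1/N$ for some $j$. By the Cauchy--Schwarz inequality, $\Pr_{Q_j}(\Omega_j)\le N^{-1/4}$. Therefore
\[
\E_{Q_j}|C_n|_\infty\ge(1-\gamma-N^{-1/4})\,\theta\|g_1\|_\infty.
\]
The two cases together give $D_n(\Pc_0)\gtrsim\epsilon^{2\rho}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:failure}]
We use a mixture over signs, as in \citet{ingster}. Let $P$ have $f\equiv1$, with $\varphi\equiv\varphi_*$ and $U$ as in the preceding proof. The set $S_T$ consists of constants, so \eqref{eq:interp} below gives $\omega_T(0;\epsilon)\lesssim\epsilon^{2\rho_2}$.

Let $N=\lceil n^{2/(4s+q)}\rceil$, $\lambda=c_1N^{-s}$, and $\phi(z)=\sqrt2\cos(2\pi z_1)$. Partition $[0,1]^q$ into $J=N^q$ equal cubes. Inside cube $j$, place a rescaled copy $\Psi_j$ of a fixed smooth bump, with integral zero and $\|\Psi_j\|=1$. For $\nu\in\{-1,1\}^J$, put $\xi_\nu=J^{-1/2}\sum_j\nu_j\Psi_j$. Then $\|\xi_\nu\|=1$ and $\|\xi_\nu\|_{C^s}\lesssim N^s$. Define
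\[
\frac{\dx Q_\nu}{\dx P}=1+\xi_\nu(W)\left\{\lambda\phi(Z)+\frac{\lambda^{b+1}U}{2F_0^2}\right\}.
\]
Under $Q_\nu$, the density of $(Z,W)$ is $1+\lambda\phi\xi_\nu$, and $\E[Y|W]=\varphi_*+\lambda^{b+1}\xi_\nu/2$. The structural function is therefore $\varphi_*+\lambda^b\phi/2$ for every $\nu$, with source element $\varphi_*+\xi_\nu/2\in\B$. For small $c_1$, all $Q_\nu$ belong to $\Pc$.

Put $\alpha=\lambda^2+\lambda^{2b+2}/(4F_0^2)$, and let $\nu,\nu'$ be independent uniform sign vectors. The likelihood ratio of the uniform mixture of the $Q_\nu^n$ with respect to $P^n$ has second moment
\[
\E_{\nu,\nu'}\Big(1+\frac{\alpha}{J}\sum_j\nu_j\nu_j'\Big)^n\le\cosh(n\alpha/J)^J\le e^{n^2\alpha^2/(2J)}=e^{O(c_1^4)}.
\]
For small $c_1$, the argument of Theorem~\ref{thm:local}, with the mixture in place of $Q^n$, gives $\Lambda_n(P,0;\Pc)\gtrsim\lambda^b\asymp n^{-2sb/(4s+q)}$. By assumption, this exceeds $\epsilon^{2\rho_2}$ by a power of $n$.
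\end{proof}

\section{Technical lemmas}
\begin{proof}[Proof of Proposition~\ref{prop:modulus}]
Here $\epsilon$ and $\zeta$ are arbitrary. Suppose that $g=g_0+e$, $\|g\|_{C^a}\le R$, and $\|e\|\le\delta R$ with $0\le\delta\le2$. Then
\begin{equation}\label{eq:interp}
\|g\|_\infty\lesssim\|g_0\|_\infty+R\delta^{2a/(2a+p)}.
\end{equation}
This is trivial for $\delta=0$. Otherwise, apply the bounds \eqref{eq:proj} to $g=\Pi g_0+\Pi e+(g-\Pi g)$, where $\Pi$ projects on piecewise polynomials of degree less than $a$ with mesh of order $\delta^{2/(2a+p)}$.

Now let $g=g_0+e\in\Hc\cap K_T(\epsilon,\zeta)$, and put $\lambda=\epsilon^{1/(b+1)}$. As in \eqref{eq:moment}, $g_0=T^*u$ with $\|u\|\le\lambda^{b-1}$ and $\|g_0\|\le\lambda^b$.

If $t\ge s_1+\beta(2s_1+p)$, then $m=t$. Applying \eqref{eq:interp} to the decomposition $g=0+g$ gives $\|g\|_\infty\lesssim(\lambda^b+\zeta)^{2t/(2t+p)}$, which is the claim.

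Otherwise, use $\|g_0\|_{C^{s_1}}\le L_1\lambda^{b-1}$, which follows as in \eqref{eq:smooth}. Applying \eqref{eq:interp} to $g_0=0+g_0$ gives
\[
\|g_0\|_\infty\lesssim\lambda^{b-1+2s_1/(2s_1+p)}=\epsilon^{2\rho_1(s_1)}.
\]
Applying it once more, to $g=g_0+e$ with $a=m$, completes the proof.
\end{proof}

Part (ii) of the next lemma compares source sets with accuracy $\zeta$, although the operator is known only with the coarser accuracy $\eta$.

\begin{lemma}\label{lem:perturb}
Suppose that $\|T\|\lesssim1$, $\eta^{3/2}\le\epsilon\le\eta<1$, and (C1)--(C2) hold. Then
\begin{enumerate}
\item[(i)] $|T^*|^a\B\lesssim|\hat T^*|^a\B+\eta^{a\wedge1}\B$ for each fixed $a>0$;
\item[(ii)] $\hat T^*|T^*|^{b-1}\B\lesssim|\hat T|^b\B+\zeta\B$ and $T^*|\hat T^*|^{b-1}\B\lesssim|T|^b\B+\zeta\B$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $A_1,A_2$ be, in either order, the self-adjoint operators
\[
\begin{pmatrix}0&T^*\\T&0\end{pmatrix},\qquad\begin{pmatrix}0&\hat T^*\\\hat T&0\end{pmatrix}.
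\]
Their absolute values are $\mathrm{diag}(|T|,|T^*|)$ and $\mathrm{diag}(|\hat T|,|\hat T^*|)$. Conditions (C1)--(C2) and $\eta^2\le\epsilon$ give
\begin{equation}\label{eq:sandwich}
\|A_1\|+\|A_2\|\lesssim1,\qquad\|A_1-A_2\|\lesssim\eta,\qquad\|A_2(A_1-A_2)A_1\|\lesssim\epsilon.
\end{equation}
Write $S_i^a=|A_i|^a\B$, so that $A_i^jS_i^a=S_i^{a+j}$ for integers $j\ge0$. Splitting the spectrum of $|A_2|$ at $x>0$ shows that
\begin{equation}\label{eq:split}
x^{a'-a}S_2^a\subset S_2^{a'}+x^{a'}\B,\qquad0<a\le a'.
\end{equation}

\textit{Step 1.} We show that
\begin{equation}\label{eq:step1}
S_1^a\lesssim S_2^a+\eta^{a\wedge1}\B.
\end{equation}
Let $a\le1$. The L\"owner--Heinz inequality states that $0\le X\le X'$ implies $X^a\le X'^a$; see \citet{pedersen}. By \eqref{eq:sandwich}, $A_1^2\lesssim A_2^2+\eta^2I$. Hence
\[
|A_1|^{2a}\lesssim(A_2^2+\eta^2I)^a\le(|A_2|^a+\eta^aI)^2.
\]
Thus $D=(|A_2|^a+\eta^aI)^{-1}|A_1|^a$ satisfies $\|D\|=\|D^*\|\lesssim1$. The identity $|A_1|^a=|A_2|^aD+\eta^aD$ gives \eqref{eq:step1}.

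For $a>1$, write $a=j+\theta$ with an integer $j\ge1$ and $\theta\in(0,1]$. Use $\|A_1^j-A_2^j\|\lesssim\eta$, the case just proved, and \eqref{eq:split} with $x=\eta$:
\[
S_1^a=A_1^jS_1^\theta\lesssim A_2^jS_1^\theta+\eta\B\lesssim S_2^a+\eta^\theta S_2^j+\eta\B\lesssim S_2^a+\eta\B.
\]
Projecting \eqref{eq:step1} on the second coordinate proves (i).

\textit{Step 2.} Let $a=b-1$. We show that $A_2S_1^a\lesssim S_2^b+\zeta\B$. If $a\le1$, then \eqref{eq:step1} and \eqref{eq:split} give
\[
A_2S_1^a\lesssim S_2^b+\eta^aS_2^1\lesssim S_2^b+\eta^b\B,
\]
and $\eta^b\le\eta^{2b/(b+1)}\le\zeta$.

If $a>1$, write $a=j+\theta$ as before. An element of $S_1^a$ has the form $A_1^{j-1}u$ with $u\in S_1^{1+\theta}$. In particular, $u=A_1u_0$ with $\|u_0\|\lesssim1$. We have
\[
A_2A_1^{j-1}u=A_2^ju+\sum_{i=1}^{j-1}A_2^i(A_1-A_2)A_1^{j-i}u_0.
\]
Each term of the sum contains the factor $A_2(A_1-A_2)A_1$, so its norm is $\lesssim\epsilon$. By \eqref{eq:step1}, $A_2^ju$ lies in a bounded multiple of $S_2^b+\eta S_2^j$. Finally, \eqref{eq:split} with $x=\eta^{1/(1+\theta)}$ gives $\eta S_2^j\subset S_2^b+x^b\B$, where
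\[
x^b=\eta^{1+j/(1+\theta)}\le\eta^{3/2}\le\epsilon\le\zeta.
\]
Projecting on the first coordinate, for both orders of $A_1$ and $A_2$, proves (ii).
\end{proof}

The last lemma is the duality underlying optimal recovery, as in \citet{donoho}.

\begin{lemma}\label{lem:dual}
For every $z$, $\ \inf_{k\in L_2}\{\bias_z(k)+\sigma_T(k)\}=\omega_T(z;\epsilon,\zeta)$.
\end{lemma}
\begin{proof}
The set $\Hc$ is symmetric, convex, and compact in the uniform norm. The set $K_T(\epsilon,\zeta)$ is convex and weakly compact in $L_2$. The left side equals
\[
\inf_{k\in L_2}\ \sup_{(g,g')\in\Hc\times K_T(\epsilon,\zeta)}\{g(z)-\ip{g-g'}{k}\}.
\]
By the minimax theorem of \citet{sion}, the infimum and supremum can be exchanged for a function that is affine and continuous in each argument, on a product of convex sets one of which is compact. After the exchange, the infimum over $k$ is $-\infty$ unless $g=g'$, in which case it is $g(z)$. The supremum is therefore $\omega_T(z;\epsilon,\zeta)$.
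\end{proof}

\end{document}
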